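\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newcommand{\prob}{\mathbb{P}}
\newcommand{\expt}{\mathbb{E}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\mc}{\mathcal}
\newcommand{\thr}{\mathtt{th}}
\newcommand{\bit}[1]{\textit{\textbf{#1}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}

\title{A Short Proof of the Detection Time Guarantee for\\
Multi-Target Search via Multi-fidelity Gaussian Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a vehicle that looks for targets on a planar floor by
sampling a multi-fidelity Gaussian process from several altitudes. Wei,
Tan, and Srivastava introduced the Expedited Multi-Target Search (EMTS)
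algorithm for this task and bounded its expected time to classify a
location by $O(\varphi(\ln\varphi)^3)$, where $\varphi$ measures the
difficulty of the location. We give a short, self-contained proof of
their theorem. It (i) bounds the length of each epoch by the
Cauchy--Schwarz inequality and the exponential series, and (ii) discounts
late epochs by Bayes' rule. Mutual information, determinants, eigenvalue
estimates, and bounds on optimal tours are not needed. The proof treats
all fidelity levels together and yields the sharper bound
$O(\varphi(\ln\varphi)^2)$.
\end{abstract}

\section{Introduction}

A vehicle searching a floor with a camera sees a large area coarsely from
high up, and a small area clearly from close by. A good search strategy
uses the coarse views to discard most of the floor and saves the close
views for what remains. The basic question about such a strategy is how
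long it takes to decide, with error probability at most $\delta$, whether
a given location holds a target.

Wei, Tan, and Srivastava~\cite{wei} answer this question for their
Expedited Multi-Target Search (EMTS) algorithm, which models the
detection score as a multi-fidelity Gaussian process
(GP)~\cite{kennedy}. Their main result~\cite[Theorem~9]{wei} bounds the
expected classification time by $O(\varphi(\ln\varphi)^3)$. Up to a
logarithm, $\varphi$ is the inverse squared distance between the score
and the decision threshold. In this paper, we prove that theorem by
elementary means.

Deciding where a GP exceeds a threshold is known as level set estimation,
and guarantees for it appear in~\cite{gotovos,bogunovic,shekhar}. The
usual tool is the maximal information gain $\gamma_n$ of Srinivas
\emph{et al.}~\cite{srinivas}, and the proof in~\cite{wei} uses it too.
That proof relates the posterior variance to $\gamma_n$ by the chain
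rule, imports the spectral estimate $\gamma_n\in O((\ln n)^3)$, and
extends it to sums of GPs by data processing. It then inverts the
resulting rate, solves for a critical epoch, and invokes a bound on
Euclidean tours.

The simplest treatments of $\gamma_n$ that we know split the kernel into
a part of finite rank and a small remainder. Vakili
\emph{et al.}~\cite{vakili} do this with Mercer's expansion and then
estimate a log-determinant. Maran and Szepesv\'ari~\cite{maran} use local
Taylor expansions for the same purpose. These arguments can replace the
imported estimate, but they leave the other steps in place. Spectral
truncation is also used by Li~\cite{li}, to bound a weighted posterior
variance under a different sampling rule.

We keep the finite-rank splitting, in the explicit form given by Cotter
\emph{et al.}~\cite{cotter}, and dispense with $\gamma_n$. Within one
epoch we correlate the field with its innovations~\cite{kailath}. Greedy
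sampling makes this correlation grow linearly with the number of samples,
whereas low rank allows only square-root growth. This use of the
Cauchy--Schwarz inequality is akin to the trace--rank argument of Russo
and Van Roy~\cite{russo} for linear bandits. The rest is a change of
measure, a standard device in sequential testing and
bandits~\cite{mannor}. The contributions are as follows.
\begin{itemize}
\item We bound the length of every epoch by a single second-moment
computation, valid at all fidelity levels and for any shape of the
remaining search region.
\item We deduce the detection time guarantee from a ratio of two normal
densities. This step also justifies conditioning on the true score, under
which Bayesian confidence intervals need not keep their nominal level.
\item We improve the guarantee by a factor $\ln\varphi$, with no change
to the algorithm.
\end{itemize}

Sections~\ref{sec:problem} and~\ref{sec:algo} recall the model and the
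algorithm. Section~\ref{sec:example} shows the idea on a floor with one
point. Section~\ref{sec:analysis} contains the proofs, and
Section~\ref{sec:conclusions} concludes.

\section{Problem Description}\label{sec:problem}

The setting is that of~\cite{wei}. The floor is a compact set
$D\subset\real^2$ of diameter $d$, and we place the origin in $D$. The
vehicle samples from altitudes $z_1>\dots>z_M$, called fidelity levels
$1,\dots,M$. It starts in $D\times[z_M,z_1]$, moves at unit speed, and
spends one unit of time on each sample.

\subsection{Multi-fidelity Sensing Model}

Let $h^1,\dots,h^M$ be independent GPs with constant means and kernels
\[
k^m(\x,\x')=v_m^2\exp\Big(-\frac{\|\x-\x'\|^2}{2l_m^2}\Big),
\]
where $v_1>\dots>v_M>0$ and $l_1>\dots>l_M>0$. Put $f^m=h^1+\dots+h^m$. A
sample at location $\x$ and level $m$ returns $f^m(\x)$ plus independent
$N(0,s_m^2)$ noise, with $s_m>0$.

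The true score is $f=f^M$. Its prior has a constant mean $\mu_0$, kernel
$k_0=\sum_m k^m$, and variance $\sigma_0^2=\sum_m v_m^2$. A location $\x$
is a \emph{target} if $f(\x)$ exceeds a fixed threshold $\thr$, and is
\emph{empty} otherwise.

\subsection{Objective of the Analysis}

Fix $\x\in D$ and $\delta\in(0,1/2)$. Let $n(\x,\delta)$ be the number of
samples taken until $\x$ receives a label, and let $t(\x,\delta)$ be the
time spent on sampling and travel until then. Define
$\Delta(\x)=|f(\x)-\thr|$ and
\[
\varphi(\Delta,\delta)=\frac{\sigma_0^2}{\Delta^2}
\ln\frac{3\sigma_0}{\delta\Delta},\qquad
\bar\varphi=\max\{\varphi,e\}.
\]
The guarantee of~\cite{wei} is that the expected value of $t(\x,\delta)$
lies in $O(\varphi(\ln\varphi)^3)$, with
$\varphi=\varphi(\Delta(\x),\delta)$. Since this bound depends on the
random gap, the expectation is conditional on $\Delta(\x)$, as is
explicit in~\cite[Lemma~8]{wei}. We use $\bar\varphi$ in order to cover
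small values of $\varphi$ as well.

Constants may depend on $d$, the altitudes, the parameters of the sensing
model, and $\thr$. They never depend on $\x$, $\Delta(\x)$, or $\delta$.

\section{Expedited Multi-target Search Algorithm}\label{sec:algo}

EMTS~\cite{wei} runs in epochs $j=1,2,\dots$. Epoch $j$ begins with $n_j$
samples and a compact search region $D_j$, where $n_1=0$ and $D_1=D$.

\subsection{Inference}

Let $\mc P_n=(\x_i,m_i,y_i)_{i\le n}$ list the locations, levels, and
values of the first $n$ samples, in the order in which they are planned.
Each location and level is a function of the earlier data. Hence the
posterior given $\mc P_n$ is obtained by Gaussian conditioning, as if the
locations and levels had been fixed beforehand. We write
\[
f(\x)\mid\mc P_n\sim N\big(\mu_n(\x),\sigma_n^2(\x)\big).
\]
This also holds at $n=n_j$, because $\mc P_n$ determines whether $n_j=n$.
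Posterior covariance matrices do not depend on the values $y_i$, and they
are dominated by the prior ones in the positive semidefinite order
$\preceq$. Since the noise is nondegenerate, $\sigma_n(\x)>0$.

\subsection{Multi-fidelity Sampling \& Path Planning}

\subsubsection{Sampling Point Selection}
In epoch $j$, the point $\x_i$ maximizes $\sigma_{i-1}$ over $D_j$, with
ties broken by a fixed measurable rule. Put
$a_j=\max_{D_j}\sigma_{n_j}$. The epoch ends at the first index
$n=n_{j+1}$ for which $\max_{D_j}\sigma_n\le\frac34a_j$.

\subsubsection{Fidelity Selection}
Let $\xi_m=\sum_{m'>m}v_{m'}^2$ and, for $m<M$, let
$\tau_m=v_{m+1}^2l_{m+1}^2/l_m^2$. The level starts at $1$ and never
decreases. It passes from $m<M$ to $m+1$ as soon as the \emph{accessible
uncertainty} $\max_{D_j}\sigma_n^2-\xi_m$ is at most $\tau_m$. Therefore
\begin{equation}\label{eq:fidelity}
\sigma_{i-1}^2(\x_i)-\xi_{m_i}>\tau_{m_i}\quad\text{whenever }m_i<M.
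\end{equation}

\subsubsection{Path Planning}
Both rules involve only variances, so $\mc P_{n_j}$ determines all
locations and levels of epoch $j$. The vehicle visits them along one
traveling salesperson tour per level.

\subsection{Classification and Region Elimination}

Let $c_j=\sqrt{2\ln(2^{j-1}/\delta)}$. At the end of epoch $j$, with
$n=n_{j+1}$, an unlabeled location $\x$ is labeled
\begin{align*}
\textit{target}&\quad\text{if }\ \mu_n(\x)-c_j\sigma_n(\x)\ge\thr,\\
\textit{empty}&\quad\text{if }\ \mu_n(\x)+c_j\sigma_n(\x)<\thr.
\end{align*}
Deleting from $D_j$ the points that satisfy the second inequality gives
$D_{j+1}$. Thus the search regions are nested and contain every unlabeled
location. The search continues while the region is nonempty. If it is cut
short by another termination rule, our bound applies to the earlier of
classification and termination.

\section{An Illustrative Example}\label{sec:example}

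Suppose that $D$ is one point and $M=1$, so that $f$ is a scalar.
Consider an epoch of length $N$ that starts with posterior $N(\mu,a^2)$,
and condition on the earlier data. The innovations $W_i=y_i-\mu_{i-1}$
are uncorrelated and have variance at most $a^2+s_1^2$. Each of them has
covariance $\sigma_{i-1}^2>a^2/2$ with $f$. By the Cauchy--Schwarz
inequality,
\[
\frac{Na^2}{2}\le\expt\Big[(f-\mu)\sum_iW_i\Big]
\le a\sqrt{N(a^2+s_1^2)},
\]
so $N\le4(1+s_1^2/a^2)$. This is the right order, since the exact length
is $\lceil7s_1^2/(9a^2)\rceil$. In contrast, the bound
$\sigma_n^2\in O(\gamma_n/n)$ already loses a logarithm here, because
$\gamma_n=\frac12\ln(1+n\sigma_0^2/s_1^2)$.

In this example the vector of scores at the sampled points lies on a line
in $\real^N$. On a general floor it lies close to a subspace of small
dimension, and the same computation applies.

\section{Analysis of EMTS}\label{sec:analysis}

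We measure progress by the \emph{precision} $b_j=\sigma_0^2/a_j^2$ at the
start of epoch $j$. The stopping rule and the inclusion
$D_{j+1}\subseteq D_j$ give
\begin{equation}\label{eq:growth}
b_1=1,\qquad b_{j+1}\ge\tfrac{16}{9}\,b_j.
\end{equation}
Region elimination may make $b_j$ grow faster than this, so we express
all costs in terms of $b_j$ rather than $j$.

\subsection{Analysis of the Classification Algorithm}

For completeness we include the accuracy guarantee
of~\cite[Theorem~2]{wei}, with the same union bound. It is not used
later.

\begin{theorem}[\bit{Accuracy}]
Under the model of Section~\ref{sec:problem}, each $\x\in D$ receives a
wrong label with probability at most $\delta$.
\end{theorem}

\begin{proof}
A standard normal variable exceeds $c\ge0$ with probability at most
$\frac12e^{-c^2/2}$. So, given the data, a label assigned at the end of
epoch $j$ is wrong with probability at most
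$\frac12e^{-c_j^2/2}=\delta/2^j$. Now sum over $j$.
\end{proof}

\subsection{Analysis of the Sampling and Fidelity Planner}

We first truncate the Taylor series of the kernel, as in~\cite{cotter}.
Let $\rho=d^2/l_M^2$.

\begin{lemma}[\bit{Approximate rank}]\label{lem:rank}
Let $K$ be the matrix of $k_0$ at any $N$ points of $D$, and let $p\ge1$
be an integer. There is an orthogonal projection $\Pi$ on $\real^N$, of
rank at most $Mp^2$, such that
\[
\tr\big((I-\Pi)K\big)\le N\sigma_0^2e^{\rho}2^{-p}.
\]
\end{lemma}

\begin{proof}
Expand
\[
k^m(\x,\x')=\sum_{r\ge0}v_m^2\,
e^{-\frac{\|\x\|^2}{2l_m^2}}\,e^{-\frac{\|\x'\|^2}{2l_m^2}}\,
\frac{\langle\x,\x'\rangle^r}{l_m^{2r}\,r!}.
\]
By the binomial theorem, the matrix of the $r$th term is positive
semidefinite of rank at most $r+1$. Write $K=K'+K''$, where $K'$ collects
the terms with $r<p$ from all levels, and let $\Pi$ project onto the
range of $K'$. Then $\Pi$ has rank at most $Mp^2$, and
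$\tr((I-\Pi)K)=\tr((I-\Pi)K'')\le\tr K''$. With
$w=\|\x\|^2/l_m^2\le\rho$, level $m$ contributes
\[
v_m^2e^{-w}\sum_{r\ge p}\frac{w^r}{r!}
\le v_m^2e^{-w}2^{-p}\sum_{r\ge0}\frac{(2w)^r}{r!}
\le v_m^2e^{\rho}2^{-p}
\]
to the diagonal entry of $K''$ at $\x$. Sum over the levels and the
points.
\end{proof}

The next lemma is the core of the proof. Define
$\psi(b)=b(1+\ln b)^2$.

\begin{lemma}[\bit{Length of an epoch}]\label{lem:epoch}
There is a constant $C_1$ such that every epoch satisfies
$n_{j+1}-n_j\le C_1\psi(b_j)$.
\end{lemma}

\begin{proof}
Let $\kappa^2=\sigma_0^2+\max_ms_m^2$, and let $\lambda>0$ be the
smallest of $1$ and the numbers $\tau_m/\sigma_0^2$, $m<M$. Condition on
$\mc P_{n_j}$ throughout, which fixes the locations and levels of the
epoch. Suppose that the epoch has at least $N$ samples. Define centered
random vectors $\bs F,\bs W\in\real^N$, indexed by $n_j<i\le n_j+N$, by
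\[
F_i=f(\x_i)-\mu_{n_j}(\x_i),\quad
W_i=y_i-\expt[y_i\mid\mc P_{i-1}].
\]
We estimate $\expt\langle\bs F,\bs W\rangle$ from both sides.

No sample up to the $i$th has level above $m_i$. Hence, given
$\mc P_{i-1}$, the process $f-f^{m_i}$ is still independent of $f^{m_i}$
and still has variance $\xi_{m_i}$. It follows that
\begin{align*}
\expt[F_iW_i]&=\Cov\big(f(\x_i),y_i\mid\mc P_{i-1}\big)\\
&=\Var\big(f^{m_i}(\x_i)\mid\mc P_{i-1}\big)
=\sigma_{i-1}^2(\x_i)-\xi_{m_i}.
\end{align*}
If $m_i<M$, this exceeds $\lambda\sigma_0^2\ge\lambda a_j^2$
by~\eqref{eq:fidelity}. If $m_i=M$, it equals $\max_{D_j}\sigma_{i-1}^2$,
which exceeds $\frac9{16}a_j^2$ because the epoch has not yet ended. Thus
\begin{equation}\label{eq:lower}
\expt\langle\bs F,\bs W\rangle\ge\lambda Na_j^2/2.
\end{equation}

The $W_i$ are martingale differences of variance at most $\kappa^2$, so
$\Cov\bs W\preceq\kappa^2I$. Also $\expt\|\bs F\|^2\le Na_j^2$ and
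$\Cov\bs F\preceq K$, where $K$ is the matrix of $k_0$ at the $N$ points.
Take $\Pi$ from Lemma~\ref{lem:rank}. Then
\[
\expt\|\Pi\bs W\|^2\le\kappa^2Mp^2,\quad
\expt\|(I-\Pi)\bs F\|^2\le N\sigma_0^2e^\rho2^{-p},
\]
and the Cauchy--Schwarz inequality gives
\begin{align}
\expt\langle\bs F,\bs W\rangle
&=\expt\langle\bs F,\Pi\bs W\rangle
+\expt\langle(I-\Pi)\bs F,\bs W\rangle\nonumber\\
&\le\kappa a_jp\sqrt{MN}+\kappa N\sigma_0\sqrt{e^\rho2^{-p}}.
\label{eq:upper}
\end{align}

Put $\Gamma=16\kappa^2/(\lambda\sigma_0)^2$ and choose
$p=\lceil\log_2(\Gamma e^\rho b_j^2)\rceil$. The last term
of~\eqref{eq:upper} is then at most $\lambda Na_j^2/4$. Comparison
with~\eqref{eq:lower} yields
$\lambda Na_j^2/4\le\kappa a_jp\sqrt{MN}$, that is,
\begin{equation}\label{eq:length}
N\le\Gamma Mp^2b_j\le C_1\psi(b_j).
\end{equation}
In particular, the epoch is finite.
\end{proof}

\subsection{Analysis of Expected Detection Time}

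Fix $\x\in D$ and a value $u\ne\thr$ of $f(\x)$. Write
$\Delta=|u-\thr|$, $\varphi=\varphi(\Delta,\delta)$, and
$B=128\bar\varphi$. Let $\mc E_j$ be the event that epoch $j$ begins with
$\x$ unlabeled. With $\mu=\mu_{n_j}(\x)$ and $\sigma=\sigma_{n_j}(\x)$,
let
\[
\Lambda_j=\frac{\sigma_0}{\sigma}
\exp\Big(\frac{(u-\mu_0)^2}{2\sigma_0^2}-\frac{(u-\mu)^2}{2\sigma^2}\Big)
\]
be the ratio of the posterior density of $f(\x)$ to its prior density at
$u$. By Bayes' rule, conditioning on $f(\x)=u$ reweights the law of
$\mc P_{n_j}$ by $\Lambda_j$. That is, for every nonnegative function $Z$
of $\mc P_{n_j}$ that vanishes off $\mc E_j$,
\begin{equation}\label{eq:bayes}
\expt[Z\mid f(\x)=u]=\expt[Z\Lambda_j].
\end{equation}
If $\x$ is still unlabeled at high precision, then its posterior is
concentrated near $\thr$, and this weight is small.

\begin{lemma}[\bit{Weight of a late epoch}]\label{lem:late}
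There is a constant $C_2$ such that $\Lambda_j\le C_2b_j^{-2}$ on the
event $\mc E_j\cap\{b_j>B\}$.
\end{lemma}

\begin{proof}
Put $q=\sigma_0^2/\sigma^2$, $g=\Delta^2/\sigma_0^2$, and
$\beta=(\thr-\mu_0)^2/\sigma_0^2$. On the given event we have $j\ge2$ and
$\x\in D_j$, so $q\ge b_j>B$. As $\x$ was not labeled in epoch $j-1$, we
also have $|\mu-\thr|\le c_{j-1}\sigma$. Two uses of the inequality
$(y+z)^2\le2y^2+2z^2$ give
\[
\frac{(u-\mu)^2}{2\sigma^2}\ge\frac{gq}{4}-\frac{c_{j-1}^2}{2},
\qquad
\frac{(u-\mu_0)^2}{2\sigma_0^2}\le g+\beta.
\]
By~\eqref{eq:growth}, $q^{3/2}\ge(64/27)^{j-1}\ge2^{j-1}$, and so
$e^{c_{j-1}^2/2}\le q^{3/2}/\delta$. Since $q\ge8$, we obtain
\[
\Lambda_j\le e^\beta\delta^{-1}q^2e^{g-gq/4}
\le e^\beta\delta^{-1}q^2e^{-gq/8}.
\]
From $q\ge128\varphi$ and the definition of $\varphi$,
\[
e^{-gq/16}\le e^{-8g\varphi}=(\delta\sqrt g/3)^8\le\delta g^4.
\]
Hence $\Lambda_j\le e^\beta q^{-2}(gq)^4e^{-gq/16}\le C_2b_j^{-2}$, where
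$C_2=e^\beta\max_{w\ge0}w^4e^{-w/16}$.
\end{proof}

The main theorem now follows by summing two geometric series.

\begin{theorem}[\bit{Expected classification time}]\label{thm:main}
There is a constant $C$ such that, for every $\x\in D$ and
$\delta\in(0,1/2)$, almost surely
\[
\expt[t(\x,\delta)\mid f(\x)]\le C\,\bar\varphi\,(\ln\bar\varphi)^2,
\]
where $\bar\varphi=\max\{\varphi(\Delta(\x),\delta),e\}$. The same bound
holds for $\expt[t(\x,\delta)\mid\Delta(\x)]$. In particular, the
expected classification time lies in $O(\varphi(\ln\varphi)^3)$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:epoch},
\[
n(\x,\delta)\le C_1\sum_{j\ge1}\psi(b_j)\,\bs1_{\mc E_j}.
\]
By~\eqref{eq:growth}, on every run the terms with $b_j\le B$ add up to at
most $\psi(B)\sum_{r\ge0}(9/16)^r=\frac{16}{7}\psi(B)$.

For the other terms, note that $1+\ln b\le4b^{1/4}$ for $b\ge1$, so
$\psi(b_j)b_j^{-2}\le16b_j^{-1/2}\le16(3/4)^{j-1}$. Then~\eqref{eq:bayes}
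and Lemma~\ref{lem:late} give
\[
\expt\big[\psi(b_j)\bs1_{\mc E_j\cap\{b_j>B\}}\mid f(\x)=u\big]
\le16C_2(3/4)^{j-1}.
\]
Summing over $j$, we find
\[
\expt[n(\x,\delta)\mid f(\x)=u]
\le C_1\big(\tfrac{16}{7}\psi(B)+64C_2\big).
\]
Since $B=128\bar\varphi$ and $\bar\varphi\ge e$, the right side is at
most a constant times $\bar\varphi(\ln\bar\varphi)^2$.

Each leg of the vehicle's path has length at most $\ell=d+z_1-z_M$. There
is one leg leading to each sample and at most one more to close each
tour, so $t(\x,\delta)\le(1+2\ell)\,n(\x,\delta)$. This proves the first
claim. The bound depends on $f(\x)$ only through $\Delta(\x)$, so the
tower property gives the second.
\end{proof}

\begin{remark}[\bit{A further saving}]
The tail in Lemma~\ref{lem:rank} also satisfies
$e^{-w}\sum_{r\ge p}w^r/r!\le\rho^p/p!$, because $r!\ge p!\,(r-p)!$. So,
for all epochs with $b_j\le B$, the first inequality
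in~\eqref{eq:length} holds with any $p\ge1$ such that
$p!\ge\Gamma B^2\rho^p$. One can take $p\in O(\ln B/\ln\ln B)$. The bound
of Theorem~\ref{thm:main} thus improves to
$O(\varphi(\ln\varphi/\ln\ln\varphi)^2)$ as $\varphi\to\infty$.
\end{remark}

\section{Conclusions and Future Directions}\label{sec:conclusions}

We derived the detection time guarantee of Wei, Tan, and Srivastava from
two facts. An epoch that starts at precision $b$ takes
$O(b(1+\ln b)^2)$ samples, and the epochs that start at precision above
$128\bar\varphi$ add only a constant to the conditional expected time.
The resulting bound is smaller than the original one by a logarithmic
factor.

We have not proved a lower bound, and we do not know how much of the
remaining logarithmic factor is necessary. The form of the kernel enters
the estimates only through Lemma~\ref{lem:rank}, so rougher kernels, such
as those of the Mat\'ern family, are a natural next case.

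\end{document}
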